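\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Pc}{\mathscr{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\rhov}{\boldsymbol{\rho}}

\begin{document}

\title{Counting Lists and the Index Coding Capacity \\ of Generalized Lexicographic Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arbabjolfaei and Kim showed that when the side information graph of an index coding problem is a generalized lexicographic product, its capacity region is the corresponding product of the capacity regions of the factors. A short, self-contained proof of this theorem is presented, for all finite directed graphs and all rate tuples. The converse rests on a single construction, which turns a large set of tuples that leaves each receiver a short list of candidates into a zero-error index code. The construction is applied first to the largest set of message tuples sharing a codeword, and then to the longest lists of that set. Only the pigeonhole principle and the union bound are needed. Mutual information, typicality, and the equivalence of vanishing error and zero error are not used.
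\end{abstract}

\section{Introduction}

In the index coding problem, one sender holds messages $x_i \in \{0,1\}^{t_i}$, $i \in [n] := \{1,\ldots,n\}$, and reaches $n$ receivers through a common noiseless link. Receiver $i$ needs $x_i$ and already holds $x(A_i) := (x_j \colon j \in A_i)$ for a fixed set $A_i \subseteq [n]\setminus\{i\}$. The instance is recorded by its \emph{side information graph} $G$, the directed graph on $[n]$ with an edge $j \to i$ for each $j \in A_i$.

For a tuple $\tv = (t_1,\ldots,t_n)$ of nonnegative integers\footnote{Allowing empty messages does not enlarge the capacity region: use a code $k$ times, add one uncoded bit to each message, and let $k \to \infty$.} and a positive integer $r$, a \emph{$(\tv,r)$ index code} has
\begin{itemize}
\item an encoder $\phi$ that assigns an $r$-bit string to each message tuple $x$, and
\item decoders $\psi_1,\ldots,\psi_n$ such that $\psi_i(\phi(x),x(A_i)) = x_i$ for all $x$ and $i$.
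\end{itemize}
A nonnegative tuple $\Rv$ is \emph{achievable} if $\Rv \le \tv/r$ coordinatewise for some $(\tv,r)$ code. The closure of the achievable tuples is the \emph{capacity region} $\Cr(G)$, and
\[
\beta(G) = \min\{1/R \colon R > 0,\ (R,\ldots,R) \in \Cr(G)\}
\]
is the \emph{broadcast rate}. Every code has $t_i \le r$, since $\phi$ is injective in $x_i$ when the other messages are fixed. Thus $\Cr(G)$ is compact. It is also \emph{downward closed}: it contains every nonnegative tuple lying below one of its points. Logarithms are to base 2.

The problem originates with Birk and Kol \cite{BK}; see \cite{AKbook} for a survey. One line of work expresses the capacity region of a graph through those of its parts. Tahmasbi, Shahrasbi, and Gohari \cite{TSG} treated two parts with no edges, or only one-way edges, between them. Arbabjolfaei and Kim \cite{AK15} reproved these results by fractional coloring and also treated two completely joined parts. Blasiak, Kleinberg, and Lubetzky \cite{BKL} proved that $\beta$ is submultiplicative under the lexicographic product.

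Arbabjolfaei and Kim \cite{AK} then determined the capacity region of every \emph{generalized lexicographic product} in terms of its factors (Theorem~\ref{thm:main} below). Achievability follows by concatenating codes, and the difficulty lies in the converse. Their converse, the only general one we know of, combines a multiletter mutual information formula proved with the packing lemma, a rate--distortion code obtained from the covering lemma, and a lemma on restricting codes to subgraphs. Both coding arguments give only vanishing error, so each must be followed by the theorem that vanishing error and zero error yield the same region (see \cite{LE}).

This paper replaces all of these ingredients by one elementary statement, Theorem~\ref{thm:list}. If a set of tuples has density at least $2^{-r}$ and narrows coordinate $i$, given the coordinates in $A_i$, to at most a fraction $2^{-s_i}$ of its alphabet, then $(s_1,\ldots,s_n) \in r\Cr(G)$. Given a code for a product graph, we take the largest set of message tuples with a common codeword and, for each part, its longest list of candidates. Each such list has two roles. Its density bounds how much the outer problem leaves unresolved, and it is itself a set on which the inner problem is uniquely decodable. Theorem~\ref{thm:list} applies to both roles, and the two conclusions multiply to give the converse.

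Several ideas are borrowed. The plan of factoring each rate through an intermediate length $s_i$ is from \cite{AK}, where $s_i$ is a conditional mutual information, and Theorem~\ref{thm:list} is a counting analogue of \cite[Th.~2]{AK}. For lists of size one, Theorem~\ref{thm:list} is essentially the confusion graph bound of Alon, Hassidim, Lubetzky, Stav, and Weinstein \cite{AHLSW}, extended to unequal rates in \cite{AK15}. Its proof combines Shannon's random codebooks \cite{Shannon} with the device of broadcasting which of many random choices succeeds, used in \cite{AHLSW} and by Langberg and Effros \cite{LE}. What we add is the passage to longer lists and the choice of the longest list as the link between the outer and inner problems.

Section~\ref{sec:main} states the product theorem, Section~\ref{sec:list} builds index codes from lists, and Section~\ref{sec:proof} deduces the theorem. Section~\ref{sec:conclusion} notes two further consequences of the construction.

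\section{Main Result}
\label{sec:main}

\subsection{Generalized Lexicographic Product of Graphs}

All graphs are finite, directed, and loopless, and have at least one vertex.

\begin{definition}[\cite{Schwenk,AK}]
Let $G_0$ be a graph on $[m]$, and let $G_1,\ldots,G_m$ be graphs on disjoint vertex sets $V_1,\ldots,V_m$. The \emph{generalized lexicographic product} $G_0 \circ (G_1,\ldots,G_m)$ is obtained from the union of $G_1,\ldots,G_m$ by adding, for each edge $l \to i$ of $G_0$, all edges from $V_l$ to $V_i$.
\end{definition}

We call $G_0$ the \emph{outer} problem, $G_1,\ldots,G_m$ the \emph{inner} problems, and the tuple of messages indexed by $V_i$ the $i$-th \emph{block}. Let $B_i \subseteq [m]$ be the side information set of $i$ in $G_0$. In the product, receiver $j \in V_i$ has the side information set
\begin{equation} \label{eq:side}
A_j = (A_j \cap V_i) \cup \bigcup_{l \in B_i} V_l,
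\end{equation}
and $A_j \cap V_i$ is its side information set in $G_i$.

\subsection{The Product Theorem}

\begin{theorem}[Arbabjolfaei and Kim {\cite[Th.~1]{AK}}]
\label{thm:main}
Let $G = G_0 \circ (G_1,\ldots,G_m)$ and $\Cr_i = \Cr(G_i)$, $i = 0,1,\ldots,m$. Then
\begin{equation} \label{eq:main}
\Cr(G) = \Pc := \bigl\{ (\rho_1\Rv_1,\ldots,\rho_m\Rv_m) \colon \rhov \in \Cr_0,\ \Rv_i \in \Cr_i,\ i \in [m] \bigr\}.
\end{equation}
Consequently, $\beta(G) = \min\{1/R \colon R>0,\ (R,\ldots,R) \in \Pc\}$.
\end{theorem}

\begin{remark} \label{rmk:closed}
The set $\Pc$ is compact, being a continuous image of $\Cr_0 \times \cdots \times \Cr_m$. It is downward closed because $\Cr_1,\ldots,\Cr_m$ are.
\end{remark}

\begin{remark}
The tuple $(R,\ldots,R)$ lies in $\rho_i\Cr_i$ iff $R\beta(G_i) \le \rho_i$. Hence $1/\beta(G)$ is the largest $R$ with $R(\beta(G_1),\ldots,\beta(G_m)) \in \Cr_0$. When the inner graphs are copies of one graph $H$, this gives $\beta(G) = \beta(G_0)\beta(H)$. See \cite[Sec.~III]{AK} for other examples.
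\end{remark}

\section{A Counting Bound on the Index Coding Capacity Region}
\label{sec:list}

Let $G$ be any index coding problem, with side information sets $A_1,\ldots,A_n$. Let $\Xc = \Xc_1 \times \cdots \times \Xc_n$ be a product of nonempty finite sets, and let $S \subseteq \Xc$. The \emph{list} of receiver $i$ at $x \in S$ is
\[
L_i(x) = \{ z_i \colon z \in S,\ z(A_i) = x(A_i) \}.
\]
It contains $x_i$, and it depends on $x$ only through $x(A_i)$.

\begin{theorem}
\label{thm:list}
Let $r \ge 0$ and $s_1,\ldots,s_n \ge 0$ be real numbers. If
\[
|S| \ge 2^{-r}|\Xc| \qquad\text{and}\qquad |L_i(x)| \le 2^{-s_i}|\Xc_i|, \quad i \in [n],\ x \in S,
\]
then $\sv = (s_1,\ldots,s_n) \in r\,\Cr(G)$.
\end{theorem}

\begin{proof}
If $r = 0$, then $S = \Xc$ and $L_i(x) = \Xc_i$, so $\sv = \mathbf{0}$. Assume $r > 0$, and fix an integer $k > 2\sum_i s_i$. Regard $S^k$ as a subset of $\Xc_1^k \times \cdots \times \Xc_n^k$. Each of its lists is a Cartesian product of $k$ lists of $S$, so $S^k$ satisfies the hypotheses with $kr$ and $k\sv$ in place of $r$ and $\sv$. For the rest of the proof, $L_i$ denotes the lists of $S^k$. We construct a $(\tv,\ell)$ index code with
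\[
t_i = \max\{0, \lfloor ks_i - \log(2n) \rfloor\}, \qquad \ell = \lceil kr + 2\log k \rceil.
\]
Since $\tv/\ell \to \sv/r$ as $k \to \infty$, this will prove the theorem.

\emph{Codebook generation.} Draw $2^\ell$ codebooks independently. A codebook $f$ assigns to each $i \in [n]$ and each message $w_i \in \{0,1\}^{t_i}$ an independent, uniformly random element $f_i(w_i)$ of $\Xc_i^k$. Write $f(w) = (f_1(w_1),\ldots,f_n(w_n))$. Call $f$ \emph{good for $w$} if $f(w) \in S^k$ and, for every $i$, the only message that $f_i$ maps into $L_i(f(w))$ is $w_i$.

\emph{Encoding.} Given $w$, send the $\ell$-bit index of a codebook $f$ that is good for $w$.

\emph{Decoding.} From $f$ and $w(A_i)$, receiver $i$ computes the coordinates of $f(w)$ in $A_i$, and hence the list $L_i(f(w))$. It outputs the only message that $f_i$ maps into this list, which is $w_i$.

\emph{Existence of good codebooks.} Fix $w$ and consider one random codebook $f$. The tuple $f(w)$ is uniform, so it lies in $S^k$ with probability at least $2^{-kr}$. Given $f(w) \in S^k$, the elements $f_i(w_i')$ with $w_i' \ne w_i$ are still uniform. The conditional probability that one of them falls in the corresponding list $L_i(f(w))$ is therefore at most
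\[
\sum_{i=1}^n (2^{t_i}-1)\,2^{-ks_i} \le \sum_{i=1}^n \frac{1}{2n} = \frac12.
\]
Thus $f$ is good for $w$ with probability at least $2^{-kr-1}$. Since $2^\ell \ge k^2 2^{kr}$ and $t_i \le ks_i$, the probability that some $w$ has no good codebook is at most
\[
2^{\sum_i t_i} \bigl(1 - 2^{-kr-1}\bigr)^{2^\ell} \le \exp\Bigl( k\sum_i s_i - \frac{k^2}{2} \Bigr) < 1.
\]
Hence some choice of the $2^\ell$ codebooks contains a good codebook for every $w$. With this choice fixed, the code makes no errors.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The formula for $\beta(G)$ follows from \eqref{eq:main} by definition, so we prove the two inclusions in \eqref{eq:main}.

\subsection{Proof of Achievability}

This direction is the concatenation argument of \cite{BKL,AK}, included for completeness. The products $\rho_i\Rv_i$ are continuous and nondecreasing in their factors, and $\Cr(G)$ is closed and downward closed. We may therefore assume that $\rhov = \sv/r$ and $\Rv_i = \tv_i/r_i$ for an $(\sv,r)$ code for $G_0$ and $(\tv_i,r_i)$ codes for $G_i$. Using the outer code $r_1 \cdots r_m$ times in parallel, we may also assume that $r_i$ divides $s_i$ for each $i$.

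Encode block $i$ into an $s_i$-bit string $y_i$ by $s_i/r_i$ parallel uses of the $i$-th inner code, and broadcast the outer encoding of $(y_1,\ldots,y_m)$. By \eqref{eq:side}, receiver $j \in V_i$ can compute $y_l$ for every $l \in B_i$. It then recovers $y_i$ with the outer decoder and its own message with the inner decoder. The rate tuple of block $i$ is $(s_i/r_i)\tv_i/r = \rho_i\Rv_i$. Hence $\Pc \subseteq \Cr(G)$.

\subsection{Proof of the Converse}

Take any $(\tv_1,\ldots,\tv_m,r)$ code for $G$, where $\tv_i = (t_j \colon j \in V_i)$. By Remark~\ref{rmk:closed}, it suffices to show that $(\tv_1,\ldots,\tv_m)/r \in \Pc$. Let $\Xc_i = \prod_{j \in V_i} \{0,1\}^{t_j}$ be the alphabet of block $i$, and let $\Xc = \Xc_1 \times \cdots \times \Xc_m$. Let $S \subseteq \Xc$ be a largest set on which the encoder is constant. By the pigeonhole principle, $|S| \ge 2^{-r}|\Xc|$.

\emph{The outer problem.} Form the lists of $S$ with respect to $G_0$, treating each block as one coordinate. For each $i \in [m]$, let $S_i \subseteq \Xc_i$ be a longest list of receiver $i$, and define $s_i \ge 0$ by
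\[
|S_i| = 2^{-s_i}|\Xc_i|.
\]
Theorem~\ref{thm:list}, applied to $G_0$ and $S$, gives
\begin{equation} \label{eq:outer}
(s_1,\ldots,s_m) = r\rhov \quad\text{for some } \rhov \in \Cr_0.
\end{equation}

\emph{The inner problems.} Now form the lists of $S_i$ with respect to $G_i$. Let $j \in V_i$, and suppose that $u, v \in S_i$ agree on $A_j \cap V_i$. By the definition of $S_i$, they are the $i$-th blocks of two tuples in $S$ that agree on all blocks in $B_i$. These two tuples have the same codeword and, by \eqref{eq:side}, agree on $A_j$. Receiver $j$ decodes both correctly, so $u_j = v_j$. Thus every list of receiver $j$ has exactly one element, which is a fraction $2^{-t_j}$ of its alphabet. Theorem~\ref{thm:list}, applied to $G_i$ and $S_i$ with $(s_i,\tv_i)$ in place of $(r,\sv)$, gives
\begin{equation} \label{eq:inner}
\tv_i = s_i\Rv_i \quad\text{for some } \Rv_i \in \Cr_i.
\end{equation}

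By \eqref{eq:outer} and \eqref{eq:inner}, $\tv_i/r = \rho_i\Rv_i$ for every $i \in [m]$. Hence $\Cr(G) \subseteq \Pc$, and Theorem~\ref{thm:main} is proved. \hfill$\qed$

\section{Concluding Remarks}
\label{sec:conclusion}

The bound in Theorem~\ref{thm:list} is tight. For any $(\tv,r)$ code, a largest set of message tuples with a common codeword satisfies the hypotheses with $\sv = \tv$. Thus $\Cr(G)$ is the closure of the tuples $\sv/r$, $r > 0$, that the theorem provides.

The equivalence of vanishing error and zero error, which is an input to the proof in \cite{AK}, is a consequence here. Suppose that an encoder and decoders with parameters $(\tv,r)$ are correct at all receivers on a fraction $\delta > 0$ of the message tuples. Among these tuples, those with the most frequent codeword form a set of density at least $\delta 2^{-r}$ whose lists have one element each. Theorem~\ref{thm:list} then gives
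\[
\tv \in \bigl(r + \log(1/\delta)\bigr)\,\Cr(G),
\]
which is a form of the result of Langberg and Effros \cite[Th.~2]{LE}.

\begin{thebibliography}{10}

\bibitem{BK}
Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp.~1257--1264.

\bibitem{AKbook}
F.~Arbabjolfaei and Y.-H. Kim, ``Fundamentals of index coding,'' \emph{Found. Trends Commun. Inf. Theory}, 2018, doi:10.1561/0100000094.

\bibitem{TSG}
M.~Tahmasbi, A.~Shahrasbi, and A.~Gohari, ``Critical graphs in index coding,'' arXiv:1312.0132.

\bibitem{AK15}
F.~Arbabjolfaei and Y.-H. Kim, ``Structural properties of index coding capacity using fractional graph theory,'' arXiv:1504.06761.

\bibitem{BKL}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. 52nd IEEE Symp. Found. Comput. Sci.}, 2011, arXiv:1108.2489.

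\bibitem{AK}
F.~Arbabjolfaei and Y.-H. Kim, ``Generalized lexicographic products and the index coding capacity,'' arXiv:1608.03689.

\bibitem{LE}
M.~Langberg and M.~Effros, ``Network coding: Is zero error always possible?'' arXiv:1102.3162.

\bibitem{AHLSW}
N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' in \emph{Proc. 49th IEEE Symp. Found. Comput. Sci.}, 2008, pp.~823--832.

\bibitem{Shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423, 623--656, 1948.

\bibitem{Schwenk}
A.~J. Schwenk, ``Computing the characteristic polynomial of a graph,'' in \emph{Graphs and Combinatorics}, Lecture Notes in Math., vol.~406. Springer, 1974, pp.~153--172.

\end{thebibliography}

\end{document}
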